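# FedWatch: The Exchange Rate between Prediction and Storage in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming federated system must decide which samples to keep before it knows which data distributions will go missing. Prediction oracles have been proposed to guide this decision, and we determine what they are worth. With $M$ latent states, a buffer of $B\ge M$ samples and $k\le M$ bits of foresight are worth, up to logarithmic factors, a buffer of $kB/M$ samples and complete knowledge of the future.

We first give a variational formula for the smallest gradient norm that a clairvoyant learner can guarantee on nonconvex, mean-square smooth problems, for every state schedule and every buffer size. We then give an algorithm, FedWatch, whose oracle only names states that are about to become scarce. On every schedule it matches the clairvoyant optimum for buffer size $kB/M$. With arbitrarily wrong predictions it still matches the optimum for $B/M$. Finally, we prove that no oracle with $k$ bits of foresight does better in the worst case, even if the exact state frequencies are also supplied. The optimal competitive ratio in gradient norm is therefore $\tilde\Theta((M/k)^{1/3})$.

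## 1 Introduction

Federated learning (FL) (McMahan et al., 2017) trains one model on data held by many clients. When the data arrive as a stream, the clients can retain only a small part of them, and some distributions that the model must serve may disappear for long periods.

Most analyses take one of two views of the future: the stream is stationary (Marfoq et al., 2023), or it is adversarial (Mitra et al., 2021). SFedPO (Anonymous) proposes an intermediate view, in which the data come from $M$ latent states and a prediction oracle guides sampling and aggregation. Its analysis bounds the error of one method, with a residual that does not vanish, and shows that the bound is stable under prediction errors. It leaves open whether a learner with no oracle could do equally well. We ask: *how much is a partial prediction worth to a learner with limited storage, and what should be predicted?*

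There are two obstacles. First, measuring the value of predictions requires knowing what perfect predictions achieve on an arbitrary schedule, when stored samples can be replayed at will. Second, the answer should cover every oracle, whatever the format of its messages.

We measure an oracle by the number of bits it has disclosed, at any one time, about the part of the schedule that has not yet happened. Our contributions are the following.

- **The clairvoyant optimum.** We define an explicit quantity $\epsilon_B$, depending on the schedule and the buffer size, and prove that no learner beats it by more than a logarithmic factor (Theorem 1).
- **A robust algorithm.** With $\tilde O(k)$ bits of foresight, FedWatch reaches $\tilde O(\epsilon_{kB/M})$ on every schedule. With any oracle at all, it reaches $\tilde O(\epsilon_{B/M})$ (Theorem 2).
- **A limit for all oracles.** The effective buffer size $kB/M$ cannot be improved by any oracle and learner (Theorem 3).

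## 2 Related Works

Three lines of work are relevant.

**Federated Learning on Data Streams.** Gong et al. (2023), Wang et al. (2023) and Zhao & Liang (2026) design retention rules and bound their performance from above. Huynh et al. (2025) treat Markovian streams, and Eichner et al. (2019) show that block-cyclic data obstruct SGD. Demidovich & Richtárik (2026) study retention for regression with a drifting target. Our latent-state model and the idea of an oracle come from SFedPO.

**Complexity of Finding Stationary Points.** For i.i.d. data, variance reduction (Fang et al., 2018; Zhou et al., 2018) attains the oracle complexity lower bound of Arjevani et al. (2023). The closest result for arbitrary schedules is Tyurin (2024). It gives tight time complexities for workers of varying speed under bounded variance, for zero-respecting methods, with no stored samples and no predictions. Our stopping rule extends the harmonic-mean rule of Malenia SGD analyzed there. Our estimator builds on nested and tree-structured variance reduction (Zhou et al., 2018; Arora et al., 2023).

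Our lower bounds use chain functions, hidden links and random rotations (Woodworth & Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). We add tags that record which samples an iterate descends from. Iterates that encode the sample also appear in generalization lower bounds such as Amir et al. (2021).

**Online Allocation with Advice.** Counting bits of advice is standard in online algorithms (Emek et al., 2011), as is requiring robustness to bad predictions (Lykouris & Vassilvitskii, 2018). The closest antecedent of our exchange rate is Nguyen et al. (2018). They show that a streaming stratified sample can have variance $\Omega(M)$ times the offline optimum, and that uniform allocation loses no more. Their result concerns a single mean estimate and has no oracle.

## 3 Problem Formulation

### 3.1 Modeling Dynamic Data Distributions

Each state $m\in[M]$ has a distribution $\mathcal D_m$ and a known weight $w_m>0$, with $\sum_m w_m=1$. The objective on $\mathbb R^d$ is
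$$F(x)=\sum_m w_mF_m(x),\qquad F_m(x)=\mathbb E_{z\sim\mathcal D_m}f(x;z).$$

We merge the time steps of all clients into one arbitrary *schedule* $m_1,\dots,m_T$. At step $t$, a client observes the state $m_t$ and receives $\beta=\lceil\log_2T\rceil+8$ independent samples from $\mathcal D_{m_t}$. Larger batches are represented by repeating a state. We write $n_m(I)$ for the number of occurrences of $m$ in a time interval $I$.

A **prediction oracle** maps the whole schedule to messages $o_1,\dots,o_T$. Message $o_t$ is delivered at the start of step $t$.

**Definition 1.** An oracle has *$k$ bits of foresight* if, for every $t$ and every prefix $m_1,\dots,m_t$, the transcript $(o_1,\dots,o_t)$ takes at most $2^k$ values as the rest of the schedule varies.

A forecast computed from the past has zero bits of foresight. An oracle that shows the next $H$ states has $H\log_2M$. A learner that is given the whole schedule is *clairvoyant*.

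### 3.2 Federated Training Process

During step $t$, the learner may query $f(x;z)$ and $\nabla f(x;z)$ at any $x$, for any sample $z$ that is new or stored. It then keeps at most $B$ samples and loses the rest. After step $T$ it outputs $\hat x$.

The learner may be randomized and may remember all answers. Its number of queries is bounded by an arbitrary finite $Q$ that does not depend on $d$. The budget $B$ is the total over all clients. Samples stay with the clients that received them, stored samples can always be queried, and communication is not charged.

## 4 Theoretical Analysis

An *instance* is a dimension, a loss and state distributions satisfying the following for all $m,x,x'$.

**Assumption 1** (Mean-square smoothness). $\mathbb E_{z\sim\mathcal D_m}\|\nabla f(x;z)-\nabla f(x';z)\|^2\le L^2\|x-x'\|^2$.

**Assumption 2** (Noise and heterogeneity). $\mathbb E_{z\sim\mathcal D_m}\nabla f(x;z)=\nabla F_m(x)$ and $\mathbb E_{z\sim\mathcal D_m}\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.

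**Assumption 3** (Initial gap). $F(0)-\inf F\le\Delta$.

Assumption 1 holds when each sample loss is $L$-smooth. It is stronger than the smoothness of expected losses assumed in SFedPO. Throughout, $c$ and $C$ denote positive absolute constants.

A *barrier* is a partition of $[T]$ into consecutive nonempty intervals $I_1,\dots,I_S$, together with nonzero vectors $y_1,\dots,y_S\in[0,1]^M$. Put $\rho_s=\langle w,y_s\rangle$. For real $b\ge0$, the *cost* of the barrier is
$$\mathcal C_b=\sum_{s=1}^S\frac{1+\sum_m n_m(I_s)\,y_{s,m}^2+b\,\mathbf 1[s>1]\,\|y_s\|_\infty^2}{\rho_s}.\tag{1}$$
The benchmark for the schedule is
$$\epsilon_b=\sup_{\text{barriers}}\ \min\Big\{\sigma\min_s\rho_s,\ \sqrt{L\Delta/\mathcal C_b}\Big\}.\tag{2}$$
We call the minimum in (2) the *value* of the barrier.

To interpret (1), suppose that in stage $s$ of the optimization only a fraction $y_{s,m}^2$ of the samples of state $m$ are informative. The numerator counts the informative samples that can be reached during $I_s$, from the stream or from the buffer. Each one buys about $1/\rho_s$ gradient steps.

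**Theorem 1** (Clairvoyant lower bound). *For every schedule, every $B\ge0$ and every clairvoyant learner with buffer size $B$, there is an instance on which*
$$\|\nabla F(\hat x)\|\ge c\,\epsilon_B/\sqrt\beta$$
*with probability at least $2/3$.*

*Proof.* See Appendix B. □

## 5 The FedWatch Framework

Fix a target $0<\epsilon\le\min\{\sigma,L\Delta/\sigma\}$ and a large absolute constant $C_*$. Let $J$ and then $j_0$ be the least positive integers with
$$2^J\ge C_*JL\Delta/\epsilon^2,\qquad 2^{j_0}\ge C_*J\sigma/\epsilon.$$
Then $j_0\le J=O(\Lambda)$, where $\Lambda=\log(eL\Delta/\epsilon^2)$. Set
$$R=2^J,\quad \delta=2^{-j_0},\quad \delta_j=\max\{2^{-j},\delta\},\quad \kappa_j=2^j\delta_j,\quad \eta=\sqrt{\Delta/(LRJ)}.$$
Let $b_0=B/(32JM)$ if $B\ge32J$, and $b_0=0$ otherwise.

The server traverses, in preorder, a complete binary tree with leaves $0,\dots,R-1$. For a node $u$, write $j$ for its height, $i_u$ for its first leaf and $u'$ for its parent. Each node consumes a window of the stream. After the window of leaf $i$, the server forms an estimate $g_i$ and updates
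$$x_{i+1}=x_i-\eta g_i/\|g_i\|,\qquad x_0=0,$$
without moving if $g_i=0$. The output is uniform on $x_0,\dots,x_{R-1}$.

**Watch-list Data Sampling.** When the server enters a node, the oracle supplies a *watch list* $\mathcal L_u\subseteq[M]$ for each child $u$. The quota of state $m$ at $u$ is
$$h^u_m=b_0+Mb_0\,\frac{w_m\mathbf 1[m\in\mathcal L_u]}{w(\mathcal L_u)}.\tag{3}$$
Here $w(A)=\sum_{m\in A}w_m$, and the second term is zero for an empty list. All quotas at the root are zero.

The window $W_u$ is the shortest, possibly empty, run of next time steps such that
$$\sum_m w_m\min\Big\{1,\frac{2^jw_m}{n_m(W_u)+h^u_m}\Big\}<\delta_j,\tag{4}$$
with $1/0=\infty$.

A *Poisson batch of intensity $\nu$* contains, independently for each $m$, a Poisson$(\nu_m)$ number of samples from $\mathcal D_m$. At the $n$-th occurrence of state $m$ in $W_u$, the client takes disjoint groups of its $\beta$ samples, with independent Poisson sizes:

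- A group of mean size $1$ joins the *fresh batch* of $u$. Its gradients at $x_{i_u}$ and, below the root, at $x_{i_{u'}}$ are computed at once. These samples are not stored.
- For each child $v$, a group of mean size $\min\{h^v_m,n\}-\min\{h^v_m,n-1\}$ joins the *stock* of $v$. The stock is stored until the traversal leaves the subtree of $v$.

Thus the fresh batch of $u$ has intensity $n_m(W_u)$, and its stock has intensity $\nu^u_m=\min\{h^u_m,n_m(W_{u'})\}$. The algorithm returns $0$ if a step has too few samples, the buffer overflows, or the stream ends too early.

**Multi-scale Aggregation.** When $W_u$ closes, the states that were live at $u'$ (all states, if $u$ is the root) are divided into three sets:

- $D_u$, *dropped*: those with $n_m(W_u)+h^u_m<2^jw_m$.
- $A_u$, *live*: the remaining ones with $n_m(W_u)\ge h^u_m$.
- $E_u$, *replayed*: all others.

For a batch of intensity $\nu$ and a set $A$ of states, define
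$$\hat G_A(x)=\sum_{z:\ m(z)\in A}\frac{w_{m(z)}}{\nu_{m(z)}}\nabla f(x;z),$$
where $m(z)$ is the state of $z$.

Each stock is split at random into independent Poisson batches. There are $2^{j+1}$ *step batches* of intensity $\nu^u/2^{j+2}$, indexed by the leaves $l$ of $u'$. If $j\ge j_0$, there are also $\kappa_j$ *restart batches* of intensity $\nu^u/(2\kappa_j)$, indexed by the leaves of $u$ that are multiples of $1/\delta$.

The estimate $g_i$ is a sum over the nodes $u$ on the path from the root to leaf $i$. Put $a=i_{u'}$ if $j<j_0$, and $a=\delta^{-1}\lfloor\delta i\rfloor$ otherwise. Node $u$ contributes:

1. from its fresh batch, $\hat G_{A_u}(x_{i_u})-\hat G_{A_u}(x_a)$ if $j<j_0$, and $\hat G_{A_u}(x_a)$ if $j=j_0$;
2. from restart batch $a$, the term $\hat G_{E_u}(x_a)$ if $j\ge j_0$;
3. from each step batch $l=a+1,\dots,i$, the term $\hat G_{E_u}(x_l)-\hat G_{E_u}(x_{l-1})$.

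At the root $E_u=\emptyset$, so no stock is needed there.

**The Prediction Oracle.** For $1\le k\le M$, the oracle $\mathcal O_k$ chooses, among lists of fewer than $k$ states, the list $\mathcal L_u$ that closes $W_u$ earliest. Ties are broken in a fixed order, and the list is empty if no choice closes $W_u$ by time $T$. This is well defined because the start of $W_u$ depends only on nodes that precede $u$ in preorder.

**Theorem 2** (Value of predictions, and robustness). *On every schedule and every instance, FedWatch returns a point with $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$ in each of these cases:*

*(i) the oracle is $\mathcal O_k$ and $\epsilon\ge C\Lambda^{4/3}\epsilon_{kB/M}$;*

*(ii) the oracle sends arbitrary lists and $\epsilon\ge C\Lambda^{4/3}\epsilon_{B/M}$.*

*The oracle $\mathcal O_k$ has at most $(J+3)(k-1)\log_2(M+1)$ bits of foresight.*

*Proof.* See Appendix C. □

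The algorithm knows neither $k$ nor whether its oracle is correct. Taking $k=M$ and comparing with Theorem 1 shows that $\epsilon_B$ is the clairvoyant minimax error up to logarithmic factors, throughout the stated range of $\epsilon$.

## 6 The Limits of Prediction

### 6.1 No Oracle Does Better

**Theorem 3.** *Let $1\le k\le M/8$ and $B\ge M$ be integers, and let the weights be uniform. Given $L$ and $\Delta$, put*
$$\Gamma=\sqrt{MB/k},\qquad\bar\epsilon=\sqrt{L\Delta/\Gamma},\qquad\sigma=\Gamma\bar\epsilon.$$
*There is a family of schedules of length $T=10M^6B^2$, in each of which all states occur equally often, with two properties.*

*(i) Every schedule in the family satisfies $\epsilon_b\le\big(16kB/(Mb)\big)^{1/3}\bar\epsilon$ for $0<b\le B$.*

*(ii) For every oracle with $k$ bits of foresight and every learner with buffer size $B$, some schedule in the family and some instance force $\|\nabla F(\hat x)\|\ge c\bar\epsilon$ with probability at least $2/3$.*

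*Proof.* See Appendix D. □

On that schedule, the learner's error is $\Omega(\epsilon_{kB/M})$ and also $\Omega((M/k)^{1/3}\epsilon_B)$. Conversely, Lemma 1 below gives $\epsilon_{kB/M}\le2(M/k)^{1/3}\epsilon_B$ on every schedule. Together with Theorem 2, this proves that

$$\textbf{effective buffer size}=\tilde\Theta(kB/M),\qquad\textbf{competitive ratio}=\tilde\Theta\big((M/k)^{1/3}\big).$$

In particular, $\tilde O(M)$ bits of foresight are as good as knowing the entire future. Multiplying the buffer size by $M$ removes the need for predictions.

### 6.2 What Should Be Predicted

The oracle of SFedPO predicts state frequencies. All schedules in Theorem 3 have the same frequencies, so the theorem continues to hold when these are disclosed exactly. The useful information is which states will be scarce next.

When the states are i.i.d., neither predictions nor storage improve the asymptotic rate by more than logarithmic factors. To see this, fix a positive law $\pi$ and put
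$$c_\pi=\sum_m w_m^2/\pi_m\ge1,\qquad \theta=\big(c_\pi L\Delta/(\sigma^2T)\big)^{1/3}.$$
With probability tending to one, every interval of length at least $\log^2T$ has $n_m(I)/(\pi_m|I|)\in[1/2,2]$ for all $m$. Assume this, and let $T$ be large.

The one-interval barrier $y_m=\theta w_m/(c_\pi\pi_m)$ has $\rho=\theta$ and cost at most $3T\theta/c_\pi$. Conversely, any interval $I$ with $\rho\ge\theta$ costs at least $|I|\theta/(2c_\pi)$. For long intervals this follows from Cauchy–Schwarz, and for short ones from the cost being at least $1$. Hence $\epsilon_b=\Theta\big((c_\pi\sigma L\Delta/T)^{1/3}\big)$ for every $b\ge0$.

## 7 Conclusions

Foresight and storage can be exchanged multiplicatively in streaming FL. Short lists of states that are about to become scarce attain the optimal exchange rate, and wrong lists leave the prediction-free guarantee intact.

The results have limits. Theorem 3 is a worst-case statement and assumes $B\ge M$. The lower bounds concern first-order access in very high dimension. We do not determine the effect of separate client budgets, of communication limits, or of dropping mean-square smoothness.

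# Appendix

## A Notations and Technical Lemmas

Write $G_A=\sum_{m\in A}w_m\nabla F_m$, and $\mathbb E_m$ for expectation under $\mathcal D_m$. If $X$ is Poisson or a sum of independent Bernoulli variables, then $\mathbb E2^X\le e^{\mathbb EX}$, so
$$\mathbb P(X\ge t)\le e^{\mathbb EX}2^{-t}.\tag{5}$$

**Lemma 1.** *If $\lambda\ge1$ and $b'+1\le\lambda(b+1)$, then $\epsilon_b\le2\lambda^{1/3}\epsilon_{b'}$.*

*Proof.* Multiply every $y_s$ by $\lambda^{-1/3}$ and replace $b$ by $b'$. Since $\|y_s\|_\infty\le1$, each numerator in (1) grows by a factor of at most $2\lambda^{1/3}$. Each $\rho_s$ shrinks by the factor $\lambda^{1/3}$. The value therefore shrinks by a factor of at most $\sqrt2\,\lambda^{1/3}$. □

**Lemma 2.** *For a Poisson batch of intensity $\nu$, put $V=\sum_{m\in A}w_m^2/\nu_m$. For fixed $x,x'$, the estimator $\hat G_A(x)$ has mean $G_A(x)$ and variance at most $V(\sigma+\|\nabla F(x)\|)^2$. The difference $\hat G_A(x)-\hat G_A(x')$ has variance at most $VL^2\|x-x'\|^2$.*

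*Proof.* A sum of a Poisson$(\nu_m)$ number of independent copies of $Y$ has mean $\nu_m\mathbb EY$ and variance $\nu_m\mathbb E\|Y\|^2$. Sum over $m$ and apply Assumptions 1 and 2. □

## B Proof of Theorem 1

Fix a barrier and positive integers $K_1,\dots,K_S$. We construct a chain in which crossing stage $s$ requires $K_s$ *distinct* informative samples, however often each is queried.

### B.1 The Instance

**Links.** Let $\bar r_s$ be the power of two in $[1/\rho_s,2/\rho_s)$. Stage $s$ consists of links of lengths $1,2,4,\dots,\bar r_s$, then $K_s$ *hard* links of length $\bar r_s$, then links of lengths $\bar r_s,\dots,2,1$. Concatenate the stages and call the lengths $r_1,\dots,r_K$. Adjacent lengths differ by a factor of at most two, and
$$\sum_i r_i\le10\sum_sK_s/\rho_s.\tag{6}$$

**Samples.** A sample of state $m$ consists of $m$, a uniform identifier $\iota\in[Z]$, and coins $\omega_s\sim\mathrm{Bernoulli}(y_{s,m}^2)$, all independent. For a hard link $i$ of stage $s$, put $\alpha_i(z)=\omega_s/(y_{s,m}\rho_s)$, or $0$ if $y_{s,m}=0$. For other links put $\alpha_i=1$. Then
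$$\sum_m w_m\mathbb E_m\alpha_i=1,\qquad \mathbb E_m\alpha_i^2\le r_i^2.\tag{7}$$

**Tagged directions.** Write $x=(x_1,\dots,x_K)$ with $x_i\in\mathbb R^{d_0}$. A *history* for link $i$ is a word $H\in[Z]^i$. Independently in each block, draw a uniformly random orthonormal system $v_i,(\xi_H)_{H\in[Z]^i}$, and put
$$u_H=v_i+\tau_i\xi_H.$$
The numbers $\tau_i\in(0,1]$, $Z$ and $d_0$ are chosen below. Define
$$\mu_i(p)=\max_{q\in\operatorname{conv}\{u_H:H\in[Z]^i\}}\big(\langle p,q\rangle-\tfrac12\|q\|^2\big).$$
Its gradient is the projection onto this convex hull. Therefore $\nabla\mu_i$ is 1-Lipschitz, and
$$\|\nabla\mu_i\|\le\sqrt2,\qquad\langle\nabla\mu_i,v_i\rangle=1,\qquad 0\le\max_H\langle p,u_H\rangle-\mu_i(p)\le1.\tag{8}$$

**Selectors.** Put $n_*=(\beta T)^K$ and $\gamma_i=\tau_i^2/(8n_*)$. Let the variables $\zeta_H$ be independent with density $\varrho(t)\propto e^{-1/(1-t^2)}$ on $(-1,1)$. For $H\in[Z]^i$, let $\chi_H(p)$ be the probability that $H$ maximizes $\langle p,u_{H'}\rangle+\gamma_i\zeta_{H'}$ over $H'\in[Z]^i$. This is a perturbed maximizer in the sense of Berthet et al. (2020). For the empty word put $\chi_\emptyset=1$, and let $\gamma_0=1$.

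**The loss.** Fix smooth nondecreasing functions with compactly supported derivatives such that:

- $\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[1,\infty)$;
- $\psi=0$ on $(-\infty,4]$, $\psi'\le1$, and $\psi'=1$ on $[5,7]$;
- $\phi'=10$ on $[-2,8]$.

Let $P$ be a smooth radial 1-Lipschitz map that is the identity on the ball of radius $R_0$, takes values in the ball of radius $2R_0$, and has second derivative bounded independently of $d_0$. Put $p_i=P(x_i/r_i)$ and $a_i=\mu_i(p_i)$. Define
$$\Theta_i=\Phi(a_{i-1}-6)\ \Phi\Big(1-2\sum_{j\ge i:\ r_i/2\le r_j\le2r_i}\Phi(a_j-5)^2\Big),$$
omitting the first factor when $i=1$, and
$$\ell_i=\sum_{H\in[Z]^{i-1}:\ \iota\notin H}\chi_H(p_{i-1})\,\phi(\langle p_i,u_{H\iota}\rangle),$$
where $H\iota$ denotes concatenation. The unscaled loss is
$$\tilde f(x;z)=\sum_{i=1}^K r_i\Big[\tfrac12\|x_i/r_i\|^2-C_0\psi(a_i)-\alpha_i(z)\,\Theta_i\,\ell_i\Big].\tag{9}$$
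The absolute constants $C_0$ and $R_0$ are fixed below.

A sample points toward the next link only if its identifier is absent from the selected history. At any fixed $x$, this rule has a negligible effect on a random sample.

### B.2 Regularity

**Lemma 3.** *One can choose $\tau_1,\dots,\tau_K$ and $Z$, depending only on $(r_i)$ and $\beta T$, with the following property. For all choices of the orthonormal systems, (9) satisfies Assumptions 1–3 with $L=C$, $\sigma=C\max_i r_i$ and $\Delta=C\sum_i r_i$. Its objective satisfies $\|\nabla\tilde F(x)\|\ge1$ whenever $a_K<5$.*

*Proof.* First replace $\ell_i$ by $\ell_i^0=\phi(\langle p_i,v_i\rangle)$. Call the resulting loss and objective $f^0$ and $F^0$, and put $\Psi_i=r_i\Theta_i\ell_i^0$.

All gradients are Lipschitz and the sample space is finite. For Assumption 1 it therefore suffices to bound $\mathbb E_m\|\nabla^2f(x;z)e\|^2$ for all unit vectors $e$ at almost every $x$.

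*Step 1: one active link per length.* Call $i$ active if $x\in\operatorname{supp}\Theta_i$. Suppose $i<i'$, $r_i=r_{i'}$ and $i'$ is active. Then $a_{i'-1}\ge6$, so the sum in $\Theta_i$ is at least $1$. On the support of $\Theta_i$ that sum is at most $1/2$. Thus $i$ is not active.

*Step 2: smoothness, noise and gap.* Let $N$ denote the sum in $\Theta_i$. In the variables $x_j/r_j$, it has gradient norm at most $C\sqrt N$ and a bounded block-diagonal Hessian. Only the region $N\le1/2$ matters. Moreover, $\Psi_i$ involves only blocks whose lengths are within a factor of two of $r_i$. Hence
$$\|\nabla\Psi_i\|\le C_1,\qquad\|\nabla^2\Psi_i\|\le C/r_i,$$
where $C_1$ does not depend on $C_0$ or $R_0$.

By Step 1, each block is involved in at most three active terms. Let $e^{(i)}$ be the restriction of $e$ to the blocks involved in $\Psi_i$. By (7),
$$\mathbb E_m\Big\|\sum_i\alpha_i\nabla^2\Psi_i\,e\Big\|^2\le3\sum_{i\text{ active}}r_i^2(C/r_i)^2\|e^{(i)}\|^2\le C'\|e\|^2.$$
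The other terms of $f^0$ are deterministic, with a bounded block-diagonal Hessian. This proves Assumption 1.

The $L^2(\mathcal D_m)$ norm of $\nabla f^0-\nabla F^0=\sum_i(1-\alpha_i)\nabla\Psi_i$ is at most $2C_1\sum_{i\text{ active}}r_i\le4C_1\max_i r_i$. The gap is at most $C\sum_i r_i$, because $\psi$, $\Theta_i$ and $\phi$ are bounded.

*Step 3: large gradients.* Set $C_0=3C_1+11$ and $R_0=2C_0+3C_1+2$, and require $\tau_j\le1/R_0$. The terms $\Psi_i$ contribute at most $3C_1$ in norm to each block of $\nabla F^0$.

If some $\|x_j/r_j\|\ge R_0$, the quadratic term dominates and $\|\nabla F^0\|\ge2$. Otherwise $p_j=x_j/r_j$ for all $j$, and (8) gives $\langle p_j,v_j\rangle\le a_j+2$. There are two cases.

- Some $a_j\in[5,7]$. The derivative of $F^0$ along $v_j$ is then at most $9-C_0+3C_1=-2$.
- No $a_j$ lies in $[5,7]$. Then every $\Theta_j$ is locally constant. Let $i-1$ be the last index with $a_{i-1}>7$, or $0$ if there is none. Since $a_K<5$, we have $i\le K$ and $\Theta_i=1$. With $t=\langle p_i,v_i\rangle\le7$, the derivative along $v_i$ is at most $t-\phi'(t)\le-2$.

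*Step 4: restoring the tags.* Let $\partial$ be a derivative of order at most two along unit directions. We claim that, for any scalars $(c_H)_{H\in[Z]^i}$,
$$\Big|\sum_Hc_H\,\partial\chi_H\Big|\le C\gamma_i^{-2}\Big(\sum_H\chi_Hc_H^2\Big)^{1/2}.\tag{10}$$
The common term $\langle p,v_i\rangle$ does not affect the maximizer, so
$$\sum_Hc_H\chi_H(p)=\int c_{\arg\max t}\prod_H\varrho\big(t_H-\tau_i\langle p,\xi_H\rangle/\gamma_i\big)\,dt.$$
A unit direction in $p$ shifts this product density along a vector $e$ with $\|e\|\le1/\gamma_i$.

Put $Y_H=(\varrho'/\varrho)(\zeta_H)$ and $Y'_H=(\varrho''/\varrho)(\zeta_H)$. These are centered, have finite variance, and are independent across $H$. One or two differentiations multiply the integrand, respectively, by
$$-\sum_He_HY_H\qquad\text{or}\qquad\sum_{H\ne H'}e_He'_{H'}Y_HY_{H'}+\sum_He_He'_HY'_H.$$
Their second moments are at most $C\|e\|^2$ and $C\|e\|^2\|e'\|^2$. Cauchy–Schwarz gives (10), with a constant independent of $Z$.

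Write $|g|_2=|g|+\|\nabla g\|+\|\nabla^2g\|_{\rm op}$, evaluated at a point. We have $\ell_i-\ell_i^0=\sum_H\chi_H(p_{i-1})\,\varepsilon_H(p_i)$, where
$$\varepsilon_H(p)=\mathbf 1[\iota\notin H]\,\phi(\langle p,u_{H\iota}\rangle)-\phi(\langle p,v_i\rangle).$$
For $\|p\|\le2R_0$ we have $|\varepsilon_H|_2\le C(\tau_i+\mathbf 1[\iota\in H])$. Each history contains at most $K$ identifiers, so (10) yields
$$\mathbb E_\iota|\ell_i-\ell_i^0|_2^2\le C\gamma_{i-1}^{-4}(\tau_i^2+K/Z).$$

Choose $\tau_1,\dots,\tau_K$ successively, and then $Z$, to make this at most $\eta_0^2$ for all $i$. The identifier is independent of the coins, so $|\tilde f-f^0|_2$ has $L^2(\mathcal D_m)$ norm at most $C\eta_0\sum_i r_i^2$. Take $\eta_0$ small enough that this is at most $1$. The lemma now follows from Steps 2 and 3. □

### B.3 What the Learner Can See

We define an *ideal run* that maintains sets $\mathcal K_i\subseteq[Z]^i$ of revealed histories. Initially only the empty word is revealed. At the start of each time step, apply the following rule repeatedly, for all new and stored samples $z$:

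> If $H\in\mathcal K_{i-1}$, $\alpha_i(z)\ne0$ and $\iota(z)\notin H$, add $H\iota(z)$ to $\mathcal K_i$.

Always $|\mathcal K_i|\le n_*$. Queries are answered using $\tilde f^{\mathcal K}$, which is defined like (9) with $\mathcal K_i$ in place of $[Z]^i$ in all maxima and sums, and with $\mu_i=0$ when $\mathcal K_i$ is empty. These answers involve only the vectors $u_H$ of revealed histories.

**Lemma 4.** *For sufficiently large $d_0$, depending only on $(r_i)$, $\beta T$ and $Q$, the following holds with probability at least $0.99$. The real and ideal runs coincide, and if $\mathcal K_K$ is empty at the end, then $a_K<5$ at the output.*

*Proof.* Let $\Pi_i$ be the orthogonal projection onto the span of the revealed vectors of block $i$. Call $x$ *blind* if
$$|\langle p_i,u_H-\Pi_iu_H\rangle|<\gamma_i\quad\text{for all }i\text{ and all }H\in[Z]^i\setminus\mathcal K_i.$$
We show that $\tilde f=\tilde f^{\mathcal K}$ on the blind set. This set is open, so the gradients agree there too.

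Fix a block, omit its index, and put $n=|\mathcal K|$. If $n=0$, then $\mu\le1$ by (8). If $n\ge1$, the identity $\langle u_H,u_{H'}\rangle=1+\tau^2\mathbf 1[H=H']$ gives, for unrevealed $H$,
$$\Pi u_H=\frac1{n+\tau^2}\sum_{H'\in\mathcal K}u_{H'}.$$
For $q$ in the revealed span, put $\theta(q)=\max_{H'\in\mathcal K}\langle p-q,u_{H'}\rangle$. Then
$$\langle p-q,u_H\rangle\le\frac{n}{n+\tau^2}\theta(q)+\gamma.\tag{11}$$
When $\theta(q)\ge1$, the right side is at most $\theta(q)-3\gamma$.

If $n=0$ or $\theta(0)\le3$, both versions of $\mu$ are at most $4$. All functions of $\mu$ in (9) then vanish in both versions. This includes the first factor of $\Theta_{i+1}$, so the selectors of this block play no role.

Suppose instead that $\theta(0)>3$. By (11), an unrevealed history is never selected, so the selectors agree. Let $q$ be the projection of $p$ onto the convex hull of the revealed vectors. Then $\theta(q)\ge\theta(0)-2>1$, and optimality of $q$ gives $\theta(q)\le\langle p-q,q\rangle$. By (11), $\langle p-q,u_H-q\rangle\le0$ for every $H$. Thus $q$ is also the projection onto the full hull, and the two versions of $\mu$ agree.

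In the ideal run, condition on the samples, the learner's randomness and the vectors revealed so far. This determines the next query. The conditional law of each orthonormal system is invariant under rotations fixing its revealed vectors, because every choice of what to reveal was determined by the conditioned data. Hence $u_H-\Pi_iu_H$ has norm at most $\sqrt2$ and a uniform direction in a space of dimension at least $d_0-n_*$.

By Chebyshev's inequality, each blindness condition fails with probability at most $8R_0^2/(\gamma_i^2(d_0-n_*))$. Take a union bound over all histories, the $Q$ queries and the output, and let $d_0$ be large. □

### B.4 Progress and Conclusion

In the ideal run, let $\mathcal E_s$ be the event that no history for the last hard link of stage $s$ is revealed by the end of $I_s$. Let $\mathcal E_0$ be the sure event. Revealed histories are closed under taking prefixes, so $\mathcal E_S$ implies $\mathcal K_K=\emptyset$.

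Let $X_s$ count the samples with $\omega_s=1$ that are stored at the start of $I_s$ or arrive during it. We use two facts.

**(a)** The event $\mathcal E_{s-1}\cap\{X_s<K_s\}$ implies $\mathcal E_s$. Indeed, a history that crosses the hard links of stage $s$ contains $K_s$ distinct identifiers of samples with $\omega_s=1$. On $\mathcal E_{s-1}$, none of them was appended before $I_s$.

**(b)** Until the last hard link of stage $s-1$ is revealed, the ideal run uses neither the coins $\omega_s$ nor the amplitudes of stage $s$. Thus, conditionally on the run up to the start of $I_s$ and on $\mathcal E_{s-1}$, the variable $X_s$ is a sum of independent Bernoulli variables with mean
$$\sum_m\big(\beta n_m(I_s)+B_{s,m}\big)y_{s,m}^2.\tag{12}$$
Here $B_{s,m}$ counts the stored samples of state $m$, and $B_{1,m}=0$.

Now rescale by $f(x;z)=(C\epsilon'^2/L)\,\tilde f(Lx/(C\epsilon');z)$, where
$$\epsilon'=c\min\Big\{\sigma\min_s\rho_s,\ \Big(L\Delta\Big/\sum_sK_s/\rho_s\Big)^{1/2}\Big\}.\tag{13}$$
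Lemma 3 and (6) show that this is an instance for the given $L,\sigma,\Delta$. By Lemmas 3 and 4 and averaging, some choice of the orthonormal systems satisfies
$$\mathbb P\big(\|\nabla F(\hat x)\|\ge\epsilon'\big)\ge\mathbb P(\mathcal E_S)-0.01.\tag{14}$$

For Theorem 1, take a barrier of value at least $\epsilon_B/2$. Write its $s$-th numerator in (1) as $1+\lambda_s$, and set $K_s=\lceil2\beta(1+\lambda_s)\rceil$. The mean (12) is at most $\beta\lambda_s$. By (5) and fact (a),
$$\mathbb P(\mathcal E_{s-1}\setminus\mathcal E_s)\le2^{-2\beta}\le1/(100T).$$
So $\mathbb P(\mathcal E_S)\ge0.99$. Finally, $\sum_sK_s/\rho_s\le3\beta\mathcal C_B$, and (13)–(14) give the theorem. ∎

## C Proof of Theorem 2

Fix the schedule and the oracle. All windows, quotas and sets $A_u,E_u,D_u$ are then deterministic. We analyze the process without the limits $\beta$ and $B$, in which all batches are independent, and then bound the probability of exceeding those limits.

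### C.1 The Traversal Finishes

**Lemma 5.** *Let $b=kb_0$. Suppose that at height $j$ the rule (4) fails on an interval $I$ for every list of fewer than $k$ states. Then some $y\in[0,1]^M$ satisfies*
$$\langle w,y\rangle=\delta_j,\qquad\sum_m n_m(I)y_m^2\le\kappa_j,\qquad b\|y\|_\infty^2\le\kappa_j.$$
*At the root, failure of (4) gives the same conclusion with $b=0$.*

*Proof.* Put $\theta=\min\{1,\sqrt{\kappa_j/b}\}$ and $y_m=\min\{\theta,2^jw_m/n_m(I)\}$. We claim that $\langle w,y\rangle\ge\delta_j$. If $\theta=1$, this holds because the left side of (4) is at most $\langle w,y\rangle$.

Let $\theta<1$ and suppose $\langle w,y\rangle<\delta_j$. On $U=\{m:y_m=\theta\}$, define demands $q_m=2^jw_m/\theta$. Since $\theta\,w(U)<\delta_j$,
$$\sum_{m\in U}q_m<\kappa_j/\theta^2=kb_0.$$
The list $\mathcal L=\{m\in U:q_m>b_0\}$ therefore has fewer than $k$ elements.

With this list, (3) gives $h_m\ge kb_0w_m/w(U)\ge q_m$ on $\mathcal L$, and $h_m\ge b_0\ge q_m$ on $U\setminus\mathcal L$. Thus $2^jw_m/(n_m(I)+h_m)\le y_m$ for all $m$, and (4) holds. This contradiction proves the claim.

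By definition, $\sum_m n_m(I)y_m^2\le2^j\langle w,y\rangle$. Multiplying $y$ by $\delta_j/\langle w,y\rangle\le1$ finishes the proof. □

Suppose the stream ends before the traversal does. The nonempty windows, including the unfinished one, partition $[T]$. The first belongs to the root, since (4) fails there on the empty interval.

With oracle $\mathcal O_k$, each window minus its last step fails (4) for every list of fewer than $k$ states. With an arbitrary oracle, it fails for the list received, and hence for the empty list. So case (ii) is covered by taking $k=1$.

Apply Lemma 5 to each shortened window. Restoring the last step adds at most $1\le\kappa_j$ to $\sum_m n_my_m^2$. A window at height $j$ therefore costs at most $4\kappa_j/\delta_j=4\cdot2^j$. We obtain a barrier with all $\rho_s\ge\delta$ and $\mathcal C_{kb_0}\le4R(J+1)$.

Minimality of $J$ and $j_0$ gives $R\le2C_*JL\Delta/\epsilon^2$ and $\sigma\delta\ge\epsilon/(2C_*J)$. Hence $\epsilon_{kb_0}\ge c\epsilon/J$. Both cases in the definition of $b_0$ satisfy $kB/M+1\le32J(kb_0+1)$, so Lemma 1 gives
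$$\epsilon_{kB/M}\ge c\,\epsilon/J^{4/3}.$$
This contradicts the hypothesis of the theorem when its constant $C$ is large.

### C.2 Accuracy

Rule (4) and the definitions of the three sets imply
$$w(D_u)<\delta_j,\qquad\sum_{m\in A_u}\frac{w_m^2}{n_m(W_u)}\le\frac{2\delta_j}{2^j},\qquad\sum_{m\in E_u}\frac{w_m^2}{h^u_m}\le\frac{2\delta_j}{2^j}.\tag{15}$$
Replayed states were live at the parent. Applying (15) at both $u$ and $u'$ gives
$$\sum_{m\in E_u}\frac{w_m^2}{\nu^u_m}\le\frac{3\delta_j}{2^j}.\tag{16}$$

Fix a leaf $i$, and index the nodes on its path by height. Their sets are $A_j,E_j,D_j$ and their first leaves are $i_j$, with $i_0=i$. Since $A_{j+1}=A_j\sqcup E_j\sqcup D_j$, with $A_{J+1}=[M]$, telescoping gives
$$\begin{aligned}\nabla F(x_i)={}&\sum_{j\ge j_0}G_{E_j\cup D_j}(x_i)+G_{A_{j_0}}(x_{i_{j_0}})\\&+\sum_{j<j_0}\Big[G_{A_j}(x_{i_j})-G_{A_j}(x_{i_{j+1}})+G_{E_j\cup D_j}(x_i)-G_{E_j\cup D_j}(x_{i_{j+1}})\Big].\end{aligned}$$
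The vector $g_i$ omits the terms for $D_j$ and estimates all the others.

A batch whose term involves iterates of index at most $l$, with $l$ the largest such index, first enters some $g_{l'}$ with $l'\ge l$. It is therefore independent of $x_0,\dots,x_l$, and Lemma 2 applies conditionally. Step batch $l$ of a node is independent of these iterates jointly with the node's earlier step batches, so the step errors of one node are orthogonal.

By (15) and (16), the expected norms of the errors at height $j$ are bounded as follows.

- **Fresh term, $j<j_0$.** The two points are within $2^j\eta$ of each other, which gives $\sqrt2L\eta$.
- **Fresh term at $j_0$, and restart terms.** Here $V\le6\delta^2$, which gives $\sqrt6\,\delta(\sigma+\mathbb E\|\nabla F(x_a)\|)$.
- **Step terms.** There are at most $2/\delta_j$ of them, each with variance at most $12\delta_jL^2\eta^2$. Together they give $\sqrt{24}L\eta$.
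- **Dropped terms.** They give $2L\eta$ if $j<j_0$, and $\delta(\sigma+\mathbb E\|\nabla F(x_i)\|)$ otherwise.

For $j\ge j_0$ we have $\|\nabla F(x_a)\|\le\|\nabla F(x_i)\|+L\eta/\delta$. Summing over heights,
$$\mathbb E\|g_i-\nabla F(x_i)\|\le CJ\big(L\eta+\delta\sigma+\delta\,\mathbb E\|\nabla F(x_i)\|\big),$$
where $C$ does not depend on $C_*$.

Since $F$ is $L$-smooth, the normalized step satisfies
$$F(x_{i+1})\le F(x_i)-\eta\|\nabla F(x_i)\|+2\eta\|g_i-\nabla F(x_i)\|+L\eta^2/2.$$
Sum over $i$. As $J\delta\le1/C_*$, the gradient term in the error bound can be absorbed. For large $C_*$,
$$\frac1R\sum_{i<R}\mathbb E\|\nabla F(x_i)\|\le\frac{2\Delta}{\eta R}+CJ(L\eta+\delta\sigma)\le\frac\epsilon5.$$
By Markov's inequality, the output fails to be $\epsilon$-stationary with probability at most $1/5$.

### C.3 Sample and Storage Limits

Each step requests a Poisson number of samples with mean at most $3$. By (5), some step requests more than $\beta$ with probability at most $Te^32^{-\beta-1}<0.04$.

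If $b_0=0$, nothing is stored. Otherwise, the stocks held at any time belong to children of the nodes on one root-to-leaf path. For a given path there are $2J$ such stocks, and their total size is Poisson with mean at most $2J\cdot2Mb_0=B/8$. By (5) and $B\ge32J$, an overflow has probability at most $2^Je^{B/8}2^{-B}<0.01$. The total failure probability is below $1/3$.

### C.4 Foresight

Let $o_t$ contain the lists requested by the end of step $t$ that have not yet been sent. Fix $m_1,\dots,m_t$. By induction in preorder, this prefix determines which windows close by time $t$. It also determines their lists, because $\mathcal O_k$ picks the first list among those that close earliest.

Let $u$ be the first node whose window remains open, if there is one. Every other list sent so far belongs to $u$, to a child of $u$, or to the right child of an ancestor of $u$. There are at most $J+3$ such lists, each with at most $(M+1)^{k-1}$ possible values. ∎

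## D Proof of Theorem 3

Let $U=\{1,\dots,2k\}$ and $n=5M^5B^2$. For each $V\subseteq[M]\setminus U$ of size $2k$, define a schedule with three phases. Each phase consists of $n$ passes, in increasing order, through a set of states. The three sets are
$$[M]\setminus U,\qquad[M]\setminus V,\qquad U\cup V.$$
Every state occurs $2n$ times, and phase 1 does not depend on $V$.

**Part (i).** Consider a barrier of value $t\bar\epsilon$ for buffer size $b$. We must show $t^3\le16kB/(Mb)$. This is immediate if $t<M^{-1/2}$, so assume $t\ge M^{-1/2}$. By (2),
$$\rho_s\ge t/\Gamma\ \text{ for all }s,\qquad\mathcal C_b\le\Gamma/t^2\le\Gamma M.$$

Every interval costs at least $1$, so there are at most $\Gamma M$ intervals. Since $n\ge5\Gamma^4M^3$, some interval $I$ contains at least $4\Gamma^3M^2$ full passes of phase 2. Let $y$ be its vector and $\rho=\langle w,y\rangle$.

For any state with $n_m(I)\ge4\Gamma^3M^2$, the bound $n_m(I)y_m^2\le\mathcal C_b$ gives
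$$y_m\le\frac1{2\Gamma\sqrt M}\le\frac\rho2.$$
This applies to all states outside $V$. If $I$ were the first interval, it would contain phase 1, and the bound would apply to $V$ as well. That would give $\rho\le\rho/2$, so $I$ is not the first interval.

The states of $V$ contribute at least $\rho/2$ to $\langle w,y\rangle$, whence $\|y\|_\infty\ge\rho M/(4k)$. Therefore
$$\frac\Gamma{t^2}\ge\mathcal C_b\ge\frac{b\|y\|_\infty^2}\rho\ge\frac{b\,tM^2}{16k^2\Gamma}.$$
Substituting $\Gamma^2=MB/k$ proves (i).

**Part (ii).** Use the construction of Appendix B, with the three phases as the intervals. For a set $V'\subset V$ of size $k$, to be chosen, put
$$y_1=\mathbf 1_U,\qquad y_2=\sqrt{M/(kB)}\;\mathbf 1_{V'},\qquad y_3=B^{-1/2}\,\mathbf 1_{[M]\setminus(U\cup V)},$$
and $(K_1,K_2,K_3)=(1,320,10)$.

Each $\rho_s$ is at least $1/\Gamma$ and does not depend on $V$ or $V'$. So the link lengths, the parameters $\tau_i,Z,d_0$ and the scale (13) do not depend on them either, and $\epsilon'\ge c\bar\epsilon$.

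No state of $U$ occurs in phase 1, so $X_1=0$ and $\mathcal E_1$ holds surely. During that phase the ideal run uses no coins or amplitudes of stages 2 and 3. It thus depends on $(V,V')$ only through the oracle's transcript $o$. By Definition 1, there are at most $2^k$ such transcripts.

For each transcript $o$, let $\bar B^o_m$ be the expected number of samples of state $m$ stored at the end of phase 1 in the ideal run. Call $m$ *rich for $o$* if $\bar B^o_m>32B/M$. Since $\sum_m\bar B^o_m\le B$, at most $M/32$ states are rich for $o$.

Choose $V$ uniformly at random. The rich states form at most a $1/16$ fraction of $[M]\setminus U$. So $V$ contains at least $k$ of them with probability at most
$$\binom{2k}{k}16^{-k}\le4^{-k}.$$
By a union bound, some $V$ contains fewer than $k$ rich states for every transcript. Fix this $V$, and let $o$ be the transcript it produces. Let $V'$ consist of $k$ states of $V$ that are not rich for $o$.

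No state of $V'$ occurs in phase 2, so (12) gives
$$\mathbb EX_2\le k\cdot\frac{32B}M\cdot\frac M{kB}=32.$$
No state in the support of $y_3$ occurs in phase 3, so $\mathbb E[X_3\mathbf 1_{\mathcal E_2}]\le1$. Markov's inequality and fact (a) give $\mathbb P(\mathcal E_3)\ge0.8$. By (14), some instance forces $\|\nabla F(\hat x)\|\ge c\bar\epsilon$ with probability at least $0.79$. ∎
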